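# A Short Convergence Proof for Generalized-Smooth Bilevel Optimization with Nonconvex Lower-Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Huang and Huang (2025) proposed the penalty normalized gradient method PNGBiO for bilevel problems whose two objectives are generalized-smooth. Their main theorem asserts three rates: $O(T^{-1/2})$ for the tracking error, $O(T^{-1/4})$ for the stationarity residual and $O(T^{-1/4})$ for the constraint violation. That theorem is false as printed: we give a quadratic instance that meets every hypothesis and violates all three conclusions. We correct the step-size conditions and prove the first two rates for the same algorithm, function class and penalty schedule, using three elementary lemmas. The third rate needs an additional hypothesis. We prove it under the bound that the original proof uses tacitly, and also under a Polyak–Łojasiewicz condition on the problem data.

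## 1. Introduction

This paper concerns the bilevel problem

$$\min_{x\in\mathbb R^d,\ y\in y^*(x)} f(x,y),\qquad y^*(x)=\arg\min_{y\in\mathbb R^p} g(x,y). \tag{1}$$

Both objectives may be nonconvex, and the local Lipschitz constants of their gradients may grow with the gradient norms. Zhang, Huang and Huang (2025), cited below as ZHH, apply their method PNGBiO to a penalized Moreau-envelope reformulation of (1). Their main result is the deterministic convergence theorem [ZHH, Theorem 5.5], which we call the *original theorem*.

Our aim is a simpler proof of it. The literal statement is false, so what we prove is a corrected statement. The contributions are as follows.

1. We give a self-contained proof of the tracking and stationarity rates under corrected step sizes (Theorem 5.4). It avoids the main technical ingredients of the earlier analyses (Table 1).
2. We prove the constraint-violation rate under either of two additional conditions. The second is a condition on $g$, and it admits nonconvex lower levels.
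3. We show by examples that the step-size conditions must change and that the third rate needs an additional condition (Section 6).

*Table 1. Ingredients of the convergence proofs. Here $\theta^*_\gamma$ is the proximal map, $v_\gamma$ is the Moreau envelope, and $\rho$ is the smoothness exponent.*

| Analysis | Smoothness | Lipschitz estimate for $\theta^*_\gamma$ | Weak convexity of $v_\gamma$ | Differential inequalities, cases in $\rho$ |
|---|---|---|---|---|
| Liu et al. (2024) | standard | used | used | not applicable |
| ZHH | generalized | used | used | used |
| This paper | generalized | not used | not used | not used |

## 2. Related Work

### 2.1. Generalized smoothness condition

Gradient-dependent smoothness was introduced by Zhang et al. (2020). The symmetric form used here is due to Chen et al. (2023). Li et al. (2023) bound the gradient by the function gap, so that a descent method remains in a region of bounded smoothness. We use their idea, and Lemma A.1 is a variant of estimates in these three papers. Xian et al. (2024) analyze gradient descent ascent under generalized smoothness.

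### 2.2. Bilevel optimization with nonconvex lower-level

PNGBiO is a normalized version of the method MEHA of Liu et al. (2024). Our two-sided step-size bounds and condition (B) below follow the form of their theorem. Both earlier analyses track the distance to the exact inner solution, as Lin et al. (2020) do for minimax problems.

We instead add the squared inner gradient to the saddle function. This Lyapunov function is known in minimax optimization. Doan (2021) uses it in continuous time and Ma et al. (2026) use it for line search; see also Hu et al. (2024). Our observation is that its sublevel sets also supply the local smoothness that PNGBiO needs, uniformly in the penalty parameter.

Feasibility guarantees usually exclude infeasible stationary points of the constraint. Goyens and Grapiglia (2026) do so for quadratic penalties through a Polyak–Łojasiewicz (PL) condition. Alcantara et al. (2026) use a constraint qualification for the Moreau gap. Their sufficient condition in the convex case excludes nonconstant affine pieces of $g(x,\cdot)$, which is the obstruction in Example 6.3.

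## Notation

We write $u=(x,y)$ and $z=(x,y,\theta)$. The symbols $\nabla_1,\nabla_2$ denote the partial gradients of $f$ and $g$. Norms are Euclidean, balls are closed, and $[u,u']$ is a line segment.

## 3. Preliminaries

Let $f,g$ be continuously differentiable and let $g(x,\cdot)$ be $\kappa_{g_2}$-weakly convex. Fix $\gamma>0$ with $\mu:=1/\gamma-\kappa_{g_2}>0$, and define

$$q(u,\theta)=g(x,\theta)+\frac{\|\theta-y\|^2}{2\gamma},\qquad v_\gamma(u)=\min_\theta q(u,\theta),\qquad h=g-v_\gamma\ge0. \tag{2}$$

The Moreau-envelope reformulation minimizes $f$ subject to $h\le 0$. Put $r=\nabla_\theta q$. The function $q(u,\cdot)$ is $\mu$-strongly convex, so it has a unique minimizer $\theta_\gamma^*(u)$, and

$$\|\theta-\theta_\gamma^*(u)\|\le\frac{\|r(z)\|}{\mu},\qquad 0\le q(z)-v_\gamma(u)\le\frac{\|r(z)\|^2}{2\mu}. \tag{3}$$

The first inequality, applied at $(u',\theta^*_\gamma(u))$, shows that $\theta^*_\gamma$ is continuous. The difference $v_\gamma(u')-v_\gamma(u)$ lies between the values of $q(u',\cdot)-q(u,\cdot)$ at $\theta^*_\gamma(u')$ and at $\theta^*_\gamma(u)$. This gives Danskin's formula $\nabla v_\gamma(u)=\nabla_uq(u,\theta^*_\gamma(u))$.

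For a penalty parameter $c_t>0$, let $\mathcal L_t(z)=f(u)/c_t+g(u)-q(z)$. This function is concave in $\theta$, and

$$\begin{aligned}
\nabla_x\mathcal L_t&=\nabla_1f(x,y)/c_t+\nabla_1g(x,y)-\nabla_1g(x,\theta),\\
\nabla_y\mathcal L_t&=\nabla_2f(x,y)/c_t+\nabla_2g(x,y)+(\theta-y)/\gamma,\\
-\nabla_\theta\mathcal L_t=r&=\nabla_2g(x,\theta)+(\theta-y)/\gamma .
\end{aligned} \tag{4}$$

The stationarity residual of ZHH is

$$R_t(u)=\|\nabla f(u)+c_t\nabla h(u)\|=c_t\,\|\nabla_u\mathcal L_t(u,\theta^*_\gamma(u))\|. \tag{5}$$

## 4. The Penalty Normalized Gradient Method

Write $r^t=r(z^t)$. By (4), Algorithm 1 of ZHH takes one ascent step and two descent steps on $\mathcal L_t$.

**Algorithm 1 (PNGBiO).** Given $z^0$, repeat for $t=0,1,\dots$:

1. Set $\theta^{t+1}=\theta^t-\eta_tr^t$.
2. Set $d_x^t=\nabla_x\mathcal L_t(x^t,y^t,\theta^{t+1})$ and $x^{t+1}=x^t-\alpha_t\,d_x^t/\|d_x^t\|$.
3. Set $d_y^t=\nabla_y\mathcal L_t(x^{t+1},y^t,\theta^{t+1})$ and $y^{t+1}=y^t-\beta_t\,d_y^t/\|d_y^t\|$.

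A variable whose direction is zero is left unchanged.

## 5. Convergence Analysis

The following assumptions are implied by Assumptions 5.1–5.4 of ZHH. The proof of our theorem is in Appendix A.

**Assumption 5.1.** $f^*:=\inf f>-\infty$.

**Assumption 5.2 (Generalized smoothness).** The functions $f,g$ are $C^1$. There is $\rho\in[0,1]$ such that each $\phi\in\{\nabla_1f,\nabla_2f,\nabla_1g,\nabla_2g\}$ satisfies

$$\|\phi(u)-\phi(u')\|\le\Big(L_{\phi,0}+L_{\phi,1}\max_{[u,u']}\|\phi\|^\rho\Big)\|u-u'\| \tag{6}$$

for all $u,u'$. The constants for $\nabla_1g$ and $\nabla_2g$ are written $L_{gx,i}$ and $L_{gy,i}$.

**Assumption 5.3.** There is $\kappa_{g_2}>0$ such that $g(x,\cdot)+\frac{\kappa_{g_2}}2\|\cdot\|^2$ is convex for every $x$.

### 5.1. The Original Statement

For $\gamma<1/(2\kappa_{g_2})$ and $c_t=\underline c\,(t+1)^{1/4}$, the original theorem asserts

$$\min_{t\le T}\|\theta^t-\theta^*_\gamma(u^t)\|=O(T^{-1/2}),\qquad \min_{t\le T}R_t(u^{t+1})=O(T^{-1/4}),\qquad h(u^T)=O(T^{-1/4}). \tag{7}$$

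It involves a bound $M$ for $\|\nabla_1g(x^t,\cdot)\|$ on $[\theta^{t+1},\theta^*_\gamma(u^t)]$. ZHH treat $M$ as a constant independent of $t$: the number $C=L_{gx,0}+L_{gx,1}M^\rho+2/\gamma^2$ is the fixed weight in their Lyapunov function. Their conditions on $\alpha_t,\beta_t$ have the form

$$0<\alpha_t\le\frac{\|\nabla_1f(u^t)\|/c_t+\|\nabla_1g(u^t)\|}{A_t+6\|\nabla_1g(x^t,\theta^{t+1})\|},\qquad 0<\beta_t\le\frac{\|\nabla_2f(u^t)\|/c_t+\|\nabla_2g(u^t)\|}{A_t'}. \tag{8}$$

We need only one property of the positive expressions $A_t,A_t'$. When $\rho=0$ and $\eta_t$ is constant, they are bounded independently of $t$ and of the iterates.

Their interval for $\eta_t>0$ is equivalent to

$$(L_{gx,0}+L_{gx,1}M)\frac{\alpha_t}{\|d_x^t\|}+\frac{\beta_t}{\gamma^2\|d_y^t\|}<C\kappa_{g_2}^2\eta_t^2-\kappa_{g_2}\eta_t,\qquad \eta_t<\frac{\mu}{\ell_t^2}, \tag{9}$$

where $\ell_t=1/\gamma+L_{gy,0}+L_{gy,1}\max_\theta\|\nabla_2g(x^t,\theta)\|^\rho$. The original statement does not fully specify the segment over which this maximum runs. We take $[\theta^t,\theta^{t+1}]$. The choice is irrelevant when $\rho=0$.

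Example 6.1 shows that (8) and (9) imply none of the rates in (7).

### 5.2. The Corrected Statement

Let $m_t=(1+\|\nabla_1g(x^t,\theta^{t+1})\|)^\rho$ and $\bar m_T=\max_{t\le T}m_t$. In the setting of ZHH, $\bar m_T$ is at most the constant $(1+M)^\rho$.

**Theorem 5.4.** *Let Assumptions 5.1–5.3 hold. Fix $\gamma\in(0,1/\kappa_{g_2})$, $c_t=\underline c\,(t+1)^{1/4}$ with $\underline c>0$, a starting point $z^0$, and $\underline\eta>0$. There is $\bar s>0$ with the following property. Suppose that, for some $\underline s>0$ and all $t$,*

$$\underline\eta\le\eta_t\le\frac{\mu}{\ell_t^2},\qquad \underline s\|d_x^t\|\le m_t\alpha_t\le\bar s\|d_x^t\|,\qquad \underline s\|d_y^t\|\le\beta_t\le\bar s\|d_y^t\|. \tag{10}$$

*Then the iterates of Algorithm 1 satisfy:*

*(a) $\displaystyle\min_{0\le t\le T}\|\theta^t-\theta^*_\gamma(x^t,y^t)\|=O(T^{-1/2})$.*

*(b) $\displaystyle\min_{0\le t\le T}R_t(x^{t+1},y^{t+1})=O(\bar m_T\,T^{-1/4})$. With the constant $M$ of ZHH, this is $O(T^{-1/4})$.*

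*(c) $g(x^T,y^T)-v_\gamma(x^T,y^T)=O(T^{-1/4})$, provided that one of the following holds:*

- ***(B)*** *$\sup_t\,[f(u^t)+c_th(u^t)]<\infty$;*
- ***(PL)*** *$h\le\tau\|\nabla h\|^2$ everywhere for some $\tau>0$, and $\sup_tm_t<\infty$.*

*Remark 5.5 (Step sizes).* Condition (9) forces $\eta_t>1/(\kappa_{g_2}C)$, so (10) retains the original range of $\eta_t$. Condition (9) also bounds the ratios $\alpha_t/\|d_x^t\|$ and $\beta_t/\|d_y^t\|$ from above. Our correction changes these upper bounds, adds lower bounds and drops (8).

The conditions (10) can be met on every instance and from every starting point. One takes a small constant $\eta_t$, together with $\alpha_t=\bar s\|d_x^t\|/m_t$ and $\beta_t=\bar s\|d_y^t\|$ (Remark A.4). This choice does not require knowing $M$.

*Remark 5.6 (The third rate).* The last step of the original proof uses a bound on $f+c_th$ that is uniform in $T$, which is condition (B). The proof of (c) shows that (PL) implies (B). The inequality in (PL) holds, for instance, in the following two cases, where $e=y-\theta^*_\gamma(u)$.

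- Let $g(x,\cdot)$ be $\nu$-strongly convex. Then $\nabla_yh=\nabla_2g(x,y)-\nabla_2g(x,\theta_\gamma^*(u))$ has norm at least $\nu\|e\|$, and $h\le\langle\nabla_2g(u),e\rangle=\langle\nabla_yh,e\rangle+\|e\|^2/\gamma$.
- Let $g(x,y)=G(y)-\langle x,y\rangle$, where $\nabla G$ is $L_G$-Lipschitz and $G$ may be nonconvex. Then $\nabla_xh=-e$ and $h\le\frac12(L_G+1/\gamma)\|e\|^2$.

## 6. Counterexamples

All three examples have $d=p=1$ and a convex, smooth $g$. They satisfy Assumptions 5.1–5.4 of ZHH with $\rho=0$.

**Example 6.1 (The original theorem fails).** Let $\lambda=1000$ and

$$f\equiv0,\qquad g(x,y)=x+\tfrac\lambda2(y-x)^2.$$

Take all constants in (6) equal to $\lambda$ and both weak-convexity constants of ZHH equal to $\lambda/4$. Set $\gamma=1/\lambda$ and $\eta_t=1/(16\lambda)$. Then

$$r=\lambda(2\theta-x-y),\qquad d_x^t=\lambda(\theta^{t+1}-y^t),\qquad d_y^t=\lambda(\theta^{t+1}-x^{t+1}).$$

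For $0<b\le a/2$, start from $z^0=(30a-b,\ b,\ -a)$ and use the constant steps $\alpha_t=2(30a-b)$ and $\beta_t=2b$. The first iteration gives

$$\theta^1=a,\qquad d_x^0=\lambda(a-b)>0,\qquad x^1=-x^0,\qquad d_y^0=\lambda(31a-b)>0,\qquad y^1=-y^0.$$

The iteration map is odd, so $z^t=(-1)^tz^0$ for all $t$.

We now check the hypotheses. Take $a\le1/(120\lambda)$. Then $\nabla_1g\in[\frac12,\frac32]$ on $[-30a,30a]^2$, so $M\le2$. The denominators in (8) are bounded independently of $t,a,b$, and the numerators are at least $1/2$ and $29\lambda a$. Hence (8) holds once $a$ and $b/a$ are small. In (9), the left side of the first inequality is at most

$$3\lambda\cdot\frac{60a}{\lambda a/2}+\lambda^2\cdot\frac{a}{30\lambda a}<400,$$

and its right side is $(2\lambda+2\lambda^2)/64^2-1/64>488$. Finally, $\eta_t<\mu/\ell_t^2=1/(12\lambda)$.

On the other hand, $\theta^*_\gamma=(x+y)/2$ and $h=\frac\lambda4(x-y)^2$. For every $t$, therefore,

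$$|\theta^t-\theta^*_\gamma(u^t)|=16a,\qquad R_t(u^{t+1})=\frac{c_t\lambda(30a-2b)}{\sqrt2},\qquad h(u^t)=\frac\lambda4(30a-2b)^2 .$$

All three claims in (7) fail.

The step that breaks is inequality (49) of ZHH. It absorbs the term $\frac34\alpha_t\|\nabla_1g(x^t,\theta^{t+1})\|$ as though that term were quadratic in $\alpha_t$. With noise-free samples, the same example refutes their stochastic Theorem 5.8.

**Example 6.2 (Upper bounds on the steps cannot suffice).** Let $f=x^2/2$, $g=y^2/2$, $x^0=1$ and $\sum_t\alpha_t\le1/2$. Then $R_t(u^{t+1})\ge|x^{t+1}|\ge1/2$ for all $t$.

**Example 6.3 (The third rate needs a hypothesis).** Let $f\equiv0$. Let $g=y^2/2$ for $|y|\le1$ and $g=|y|-1/2$ otherwise. At $z^0=(0,1+\gamma,1)$ all three gradients in (4) vanish. The iterates never move, whatever the step sizes, and $h(u^t)=\gamma/2$ for all $t$.

## 7. Conclusion

The main theorem of ZHH is false as printed. With corrected step sizes, its tracking and stationarity rates follow from a single descent inequality, valid for all $\rho\in[0,1]$. Its constraint-violation rate fails in general and holds under (B) or (PL). We have not given a corrected theorem for the stochastic method.

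## A. Appendix

Adding a constant to $f$ changes neither the algorithm nor the theorem, so we assume $f^*=1$. Define

$$V_t(z)=\mathcal L_t(z)+\frac4\mu\|r(z)\|^2,\qquad E_t=V_t(z^t).$$

Since $\mathcal L_t=f/c_t+h-(q-v_\gamma)$, the second part of (3) gives

$$0<\frac f{c_t}+h+\frac1\mu\|r\|^2\ \le\ V_t\ \le\ \frac f{c_t}+h+\frac4\mu\|r\|^2. \tag{11}$$

We write $X\lesssim Y$ if $X\le KY$ for a constant $K$ depending only on $\gamma$, $E_0$ and the constants in Assumptions 5.2–5.3. Let $L\ge1$ bound the four sums $L_{\phi,0}+L_{\phi,1}$.

**Lemma A.1.** *(i) Each $\phi$ in Assumption 5.2 is Lipschitz on the ball of radius $D$ about $u$, with constant $2^{\lceil2LD\rceil}L(1+\|\phi(u)\|)^\rho$.*

*(ii) For every $u$, $\|\nabla f(u)\|\lesssim f(u)$ and $\|\nabla_2g(u)\|\lesssim1+h(u)$.*

*Proof.* Put $w=1+\|\phi\|$ and $\delta=1/(2L)$.

(i) By (6), $\phi$ is Lipschitz on any ball with constant $L\max w^\rho$, the maximum being over that ball. Since $w^\rho\le w$, the maximum $W$ of $w$ on the $\delta$-ball about $u$ satisfies $W\le w(u)+LW\delta=w(u)+W/2$. Thus $w$ at most doubles over a distance $\delta$. Hence $w\le2^{\lceil D/\delta\rceil}w(u)$ on the $D$-ball, which gives (i).

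(ii) Suppose $\phi(u)\ne0$, and move the corresponding block of $u$ a distance $\delta$ in the direction $-\phi(u)$. By (i), $\phi$ is $2Lw(u)$-Lipschitz along this step. The corresponding function therefore decreases by at least

$$\delta\|\phi(u)\|-Lw(u)\delta^2=\tfrac\delta2\big(\|\phi(u)\|-1\big).$$

For $\phi=\nabla_1f$ or $\nabla_2f$, the decrease is at most $f(u)$, and $f(u)\ge1$. For $\phi=\nabla_2g$, it is at most $h(u)+\delta^2/(2\gamma)$ by (2). ∎

Let $\omega=\sqrt{E_0/\mu}$, and let $\mathcal B_t$ be the ball of radius $2\omega+2$ about $z^t$.

**Lemma A.2.** *There is a constant $\Lambda\lesssim1$ such that, whenever $E_t\le E_0$ and $\eta_t\le1/\mu$, the maps $r$, $\nabla_y\mathcal L_t$ and $\nabla_x\mathcal L_t/m_t$ are $\Lambda$-Lipschitz and bounded by $\Lambda$ on $\mathcal B_t$.*

*Proof.* By (11) and Lemma A.1(ii),

$$\|r^t\|\le\mu\omega,\qquad (1+\|\nabla f(u^t)\|)/c_t\lesssim1,\qquad \|\nabla_2g(u^t)\|\lesssim1.$$

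In particular, $\|\theta^{t+1}-\theta^t\|\le\omega$. Since $r(u^t,y^t)=\nabla_2g(u^t)$, strong convexity gives $\mu\|\theta^t-y^t\|\le\|r^t-\nabla_2g(u^t)\|\lesssim1$. So for $z\in\mathcal B_t$, both $(x,y)$ and $(x,\theta)$ lie within a distance $D\lesssim1$ of $u^t$ and of $(x^t,\theta^{t+1})$.

Apply Lemma A.1(i) on these two $D$-balls. On the first, $\nabla f/c_t$ and $\nabla_2g$ are Lipschitz, and hence bounded, with constants $\lesssim1$. On the second, $\nabla_1g$ is Lipschitz with constant $\lesssim m_t$, so also $\|\nabla_1g(x,y)-\nabla_1g(x,\theta)\|\lesssim m_t$. The claim now follows from (4) and $m_t\ge1$. ∎

We fix $\bar s$ and define two further quantities by

$$\frac1{\bar s}=1+\Lambda+\frac{8\Lambda^2}{\underline\eta\mu^2},\qquad S_t=m_t\alpha_t^2+\beta_t^2,\qquad \Delta_t=\underline\eta\|r^t\|^2+S_t .$$

**Lemma A.3.** *Under (10), for every $t$,*

$$E_{t+1}\le V_t(z^{t+1})\le E_t-\Delta_t. \tag{12}$$

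*Proof.* The first inequality holds because $f>0$ and $c_t$ increases. For the second, we may assume by induction that $E_t\le E_0$. Since $\ell_t\ge\mu$, we have $\eta_t\le1/\mu$, so Lemma A.2 applies. The $\theta$-step has length at most $\omega$. Then (10) gives, in turn, $\alpha_t\le\bar s\Lambda\le1$ and $\beta_t\le\bar s\Lambda\le1$. All three steps thus stay within distance $\omega+2$ of $z^t$.

Use concavity for the $\theta$-step and the descent lemma for the other two steps:

$$\begin{aligned}
\mathcal L_t(z^{t+1})-\mathcal L_t(z^t)&\le\eta_t\|r^t\|^2-\alpha_t\|d_x^t\|-\beta_t\|d_y^t\|+\tfrac\Lambda2S_t\\
&\le\eta_t\|r^t\|^2-\big(\tfrac1{\bar s}-\tfrac\Lambda2\big)S_t .
\end{aligned} \tag{13}$$

Next let $r^+=r(u^t,\theta^{t+1})$. Strong convexity gives $\langle r^+-r^t,r^t\rangle\le-\eta_t\mu\|r^t\|^2$, and (6) gives $\|r^+-r^t\|\le\eta_t\ell_t\|r^t\|$. Therefore

$$\|r^+\|^2\le(1-2\eta_t\mu+\eta_t^2\ell_t^2)\|r^t\|^2\le(1-\eta_t\mu)\|r^t\|^2 .$$

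Put $\sigma=\eta_t\mu/2\in(0,\frac12]$. Since $\|u^{t+1}-u^t\|\le\sqrt{S_t}$, we obtain

$$\|r^{t+1}\|\le(1-\sigma)\|r^t\|+\Lambda\sqrt{S_t}. \tag{14}$$

By convexity of the square, $\|r^{t+1}\|^2\le(1-\sigma)\|r^t\|^2+\Lambda^2S_t/\sigma$. Equivalently,

$$\frac4\mu\big(\|r^{t+1}\|^2-\|r^t\|^2\big)\le-2\eta_t\|r^t\|^2+\frac{8\Lambda^2}{\eta_t\mu^2}S_t .$$

Adding this to (13) proves (12). ∎

*Remark A.4.* Under the hypotheses of Lemma A.2, its proof also bounds $\nabla_2g(x^t,\cdot)$ on $[\theta^t,\theta^{t+1}]$. So $\ell_t\le\bar\ell$ for a constant $\bar\ell\ge\mu$ that does not depend on $\underline\eta$. By the induction above, any constant step $\eta_t=\underline\eta\le\mu/\bar\ell^{\,2}$, with $\alpha_t,\beta_t$ as in Remark 5.5, satisfies (10) at every iteration.

**Proof of Theorem 5.4.** From now on, implied constants may also depend on $\underline\eta$ and $\underline s$.

*Parts (a) and (b).* By the definition of $\Delta_t$ and by (14), each of $\alpha_t$, $\beta_t$, $\|r^t\|$ and $\|r^{t+1}\|$ is $\lesssim\sqrt{\Delta_t}$.

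Let $\hat z=(u^{t+1},\theta^*_\gamma(u^{t+1}))$. By (3), (11) and (12), $\|\hat z-z^{t+1}\|\le\|r^{t+1}\|/\mu\le\omega$, so $\hat z\in\mathcal B_t$. The directions $d_x^t,d_y^t$ are partial gradients of $\mathcal L_t$ at points of $\mathcal B_t$ within distance $\lesssim\sqrt{\Delta_t}$ of $\hat z$. Hence (5), Lemma A.2 and the lower bounds in (10) give

$$R_t(u^{t+1})/c_t\lesssim\|d_x^t\|+\|d_y^t\|+m_t\sqrt{\Delta_t}\lesssim m_t\sqrt{\Delta_t}. \tag{15}$$

Summing (12) gives $\sum_t\Delta_t\le E_0$, so some $t\le T$ has $\Delta_t\le E_0/(T+1)$. At this index, (3) and (15) yield

$$\|\theta^t-\theta^*_\gamma(u^t)\|\lesssim(T+1)^{-1/2},\qquad R_t(u^{t+1})\lesssim\underline c\,\bar m_T\,(T+1)^{-1/4}.$$

*Part (c).* Under (B), $c_Th(u^T)$ is bounded because $f\ge1$, and this is the claim.

Now assume (PL), and let constants depend also on $\tau$ and $\sup_tm_t$. Put

$$F_t=f(u^{t+1})/c_{t+1}\le E_{t+1},\qquad \varepsilon_t=c_{t+1}/c_t-1\in(0,1).$$

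Since $V_t(z^{t+1})=E_{t+1}+\varepsilon_tF_t$, inequality (12) gives

$$E_t-E_{t+1}\ge\Delta_t+\varepsilon_tF_t. \tag{16}$$

By (5), (15) and Lemma A.1(ii),

$$\|\nabla h(u^{t+1})\|\le\frac{R_t(u^{t+1})+\|\nabla f(u^{t+1})\|}{c_t}\lesssim\sqrt{\Delta_t}+F_t .$$

So (PL) and the upper bound in (11) provide a constant $K$ with

$$E_{t+1}\le F_t+K(\Delta_t+F_t^2)\le(F_t+K\Delta_t)(1+KE_{t+1}).$$

For all large $t$ we have $K\varepsilon_t\le1$. Multiplying by $\varepsilon_t/E_{t+1}$ and using (16) then gives $\varepsilon_t\le(E_t-E_{t+1})(1/E_{t+1}+K)$. Consequently,

$$\frac{c_{t+1}}{c_t}\le\frac{E_t}{E_{t+1}}+K(E_t-E_{t+1})\le\frac{E_t}{E_{t+1}}\,e^{K(E_t-E_{t+1})}.$$

Thus $c_tE_te^{KE_t}$ is eventually nonincreasing, and $c_tE_t$ is bounded. By (11), $f(u^t)+c_th(u^t)\le c_tE_t$, so (B) holds. ∎
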